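# The Price of Transparent Reputation in Crowdsourcing When Patience Is Private and Varies over Time

Claude

*Autonomous unpublished manuscript*

*Abstract*—A crowdsourcing website that pays a flat rate in advance must rely on reputation to obtain effort, and reputation works through a parameter that the website cannot observe: the worker's patience. We determine, up to constant factors, the least long-run welfare loss that an incentive protocol can guarantee when the worker's discount factors are private and may vary over time within $[1-r,\,1-r+\Delta]$, for small $r$ and $0\le\Delta\le r$. We assume continuous effort with a smooth, strictly convex cost, an interior efficient effort level whose cost is below the flat rate, and truthful, noisy, unbiased reports from requesters. Among protocols that show the worker each report at once, the optimal loss is of order $r+\Delta^{2/3}$ for binary reports, and of order $r+(r\Delta^2)^{1/4}$ for graded reports that satisfy a curvature condition. If reports may be withheld, it is of order $r$ for every $\Delta$. When only a lower bound on patience is known, the three rates are $r^{2/3}$, $r^{3/4}$ and $r$. Withholding feedback therefore improves the exponent of convergence to efficiency, in contrast with recent results for a commonly known discount factor.

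## I. Introduction

Many online labor markets pay a fixed price per task. If the payment is made before the work is evaluated, the worker's only reason to exert effort is that the requester's report will affect his future on the website. The designer must then decide how reports are turned into future opportunities, and how much the worker is told about them.

Zhang and van der Schaar [1] formulated this problem as a repeated game. Their website pays a flat rate, keeps a reputation for each worker, isolates workers with low reputations, and maximizes stationary social welfare. They optimized a family of threshold protocols and found welfare close to the Pareto efficient level when reports are accurate and workers are patient. Their optimal design is tuned to a discount factor that is known and common to all workers. In practice a worker's attachment to a website depends on his circumstances, which change and which only he knows. This paper asks how close to efficiency *any* flat-rate protocol can come in that situation.

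For a known discount factor, much is understood. Dellarocas [2] bounded the efficiency of noisy feedback mechanisms for a seller facing short-lived buyers. Xiao and van der Schaar [3] approached the social optimum in service exchange with nonstationary ratings. Radner [4] introduced review strategies for discounted agency, and Abreu, Milgrom and Pearce [5] and Fuchs [6] showed that delaying information can strengthen incentives. Hörner and Takahashi [7] studied the speed of convergence to efficiency.

The closest work is that of Sugaya and Wolitzky [8]. For discounted payoffs in repeated games and agency problems, under an identification condition, they show that inefficiency has the same power order in $1-\delta$ whether performance signals are public or withheld. They conclude that withholding feedback is worth little when the parties are patient. Their discount factor is commonly known.

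Robustness has also been studied. Cavounidis et al. [9] require a single strategy profile to be an equilibrium for all high discount factors. Here only the protocol is fixed, and each worker responds to it according to his own patience. Chassang [10] constructs prior-free dynamic contracts that use performance-dependent rewards. To our knowledge, the optimal rates under uncertain patience have not been determined before.

Under the assumptions of Section II, which replace the binary effort of [1] by continuous effort, our contributions are as follows.

(1) We prove lower bounds for all *transparent* protocols, meaning those that disclose each report immediately. The bounds allow unlimited memory, secret randomization, and menus that ask the worker for his discount factors.

(2) We match these bounds with a protocol that keeps one score for binary reports and two scores for reports that satisfy a curvature condition.

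(3) We construct a protocol that withholds reports until the end of a review block. It uses only a lower bound on patience, yet its loss has the order that is optimal when patience is known exactly.

(4) We show that transparency costs only a constant factor if and only if $\Delta=O(r^{3/2})$.

Section II presents the model. Section III states the main theorem and treats transparent protocols, and Section IV treats withheld reports. Section V gives an example and Section VI concludes. The proofs are in the appendices.

## II. System Model

### A. Setup

As in [1], requesters outnumber workers, workers are long-lived, and each worker can perform one task in each period $t=1,2,\dots$. A requester pays the flat price $p$ ex ante and reports truthfully. The worker receives the whole payment. We consider one worker and write $A_t=1$ if he is active in period $t$ and $A_t=0$ if he is isolated.

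### B. Stage game

An active worker privately chooses an effort $e\in[0,1]$. He bears a cost $c(e)$, and the requester obtains a benefit $V(e)$.

**Assumption 1.** The functions $c$ and $V$ are $C^2$ on $[0,1]$, with $c(0)=0$, $c'\ge0$, $c''>0$ and $V''\le0$. The surplus $S=V-c$ is maximized at some $e^*\in(0,1)$, and $S(e^*)>0$. The rent $\rho=p-c(e^*)$ is positive.

**Assumption 2.** The requester's report $y$ lies in a finite set of real numbers. Its probabilities $\pi_e(y)$ are positive and $C^2$ in $e\in[0,1]$, and $\sum_y y\,\pi_e(y)=e$.

Reports are *linear* if $\pi_e$ is affine in $e$. Under Assumption 2, binary reports are always linear. Reports are *curved* if there is a function $\psi$ whose mean $g(e)=\sum_y\psi(y)\pi_e(y)$ satisfies $g''>0$ on $[0,1]$. Section V gives examples of both.

For uniform notation, an isolated worker has $e_t=0$ and generates a dummy report drawn from $\pi_0$.

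### C. Protocols

In each period the worker may first send a message. The administrator then makes an announcement and chooses $A_t$. Both are arbitrary measurable functions of a private random seed and of all messages and reports so far. The worker observes the announcement and $A_t$ and chooses $e_t$. Finally $y_t$ is drawn from $\pi_{e_t}$.

The administrator commits to the protocol. A strategy $\sigma$ of the worker gives his messages and efforts as measurable functions of his own random seed and his observations.

**Definition 1 (Transparent Protocol).** A protocol is transparent if the worker observes $y_t$ at the end of period $t$, for every $t$.

### D. Utilities

Fix $0\le\Delta\le r<1$. A worker's *type* is a sequence of discount factors satisfying

$$1-r\le\delta_t\le1-r+\Delta,\qquad \sup_t\delta_t<1.$$

The worker knows this sequence, and the designer knows only $r$ and $\Delta$. Thus $\Delta=0$ means a known discount factor, and $\Delta=r$ means that only a lower bound is known.

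Let $D_1=1$ and $D_{t+1}=\delta_tD_t$. The worker maximizes

$$U_D(\sigma)=\mathbb E\sum_tD_tw_t,\qquad w_t=A_t\big(p-c(e_t)\big)-\rho .$$

Subtracting $\rho$ does not affect his choices. The welfare loss in period $t$ is $\ell_t=S(e^*)-A_tS(e_t)$. The *long-run loss* is

$$\limsup_{H\to\infty}\frac1H\sum_{t\le H}\mathbb E\,\ell_t,$$

which extends the stationary welfare criterion of [1].

Throughout, $C$ and $\mu$ denote large and small positive constants that may change from line to line. They depend only on $c,V,p,\pi,\psi$. The symbol $\asymp$ means equality up to such constants, and $\|\cdot\|$ is the Euclidean or operator norm. Assumption 1 gives

$$\ell_t\asymp(1-A_t)+A_t(e_t-e^*)^2,\qquad w_t^2\le C\ell_t. \tag{1}$$

## III. Optimal Design of Transparent Protocols

### A. Problem formulation

**Definition 2 (Guaranteed Loss).** A protocol guarantees loss $L$ if every type has a best response, and every best response of every type has long-run loss at most $L$.

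Let $L_{\rm all}(r,\Delta)$ be the infimum of the losses guaranteed by all protocols. Let $L_{\rm tr}(r,\Delta)$ be the infimum over transparent protocols.

**Theorem 1 (Optimal Welfare Loss).** *Under Assumptions 1 and 2 there is $r_0>0$ such that, for all $0<r\le r_0$ and $0\le\Delta\le r$:*

(1) $L_{\rm all}\asymp r$;

(2) *with linear reports,* $L_{\rm tr}\asymp r+\Delta^{2/3}$;

(3) *with curved reports,* $L_{\rm tr}\asymp r+(r\Delta^2)^{1/4}$;

(4) *with any reports,* $\mu\big(r+(r\Delta^2)^{1/4}\big)\le L_{\rm tr}\le C\big(r+\Delta^{2/3}\big)$.

*Proof*: Combine Proposition 1 and Theorems 2–4 below. ∎

From now on Assumptions 1 and 2 hold and $r$ is sufficiently small. Put $\bar\Delta=\max\{\Delta,r^{3/2}\}$ and define two tunings:

$$\text{(I)}\quad\tau=\bar\Delta^{-2/3},\ \ \lambda=1;\qquad\qquad\text{(II)}\quad\tau=(r\bar\Delta^2)^{-1/4},\ \ \lambda=(r\tau)^{-1/2}.$$

Then $1/\tau$ has the order in Statement (2) under (I), and the order in Statement (3) under (II). Both tunings satisfy

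$$r^{-2/3}\le\tau\le1/r,\qquad\lambda=\bar\Delta\,\tau^{3/2}\ge1. \tag{2}$$

### B. Limits on social welfare

Incentives require the worker's future utility to fluctuate, and by (1) such fluctuations cost welfare. The following bound adapts the likelihood-ratio and variance method of [8] to the long-run criterion.

**Proposition 1.** *Under any protocol, every best response of the type $\delta_t\equiv1-r$ has long-run loss at least $\mu r$.*

*Proof*: See Appendix A. ∎

Transparent protocols face a second obstacle. A worker who sees his reports can adapt his effort to them, a point that goes back to Holmström and Milgrom [11]. In particular, he can cheaply move effort away from the periods that he values most.

**Theorem 2 (Cost of Transparency).** *Suppose that under a transparent protocol every type has some best response with long-run loss at most $L$. Then $L\ge\mu/\tau$ with tuning (II). If reports are linear, then $L\ge\mu/\tau$ with tuning (I).*

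*Proof*: See Appendix B. ∎

The proof compares two types whose weights $D_t$ differ on one window of about $\tau$ periods. If both behaved almost efficiently there, the type who values the window more would gain by imitating the other and working slightly less. The bound holds even if the designer chooses among the worker's best responses.

### C. The design of optimal transparent protocols

The following protocol treats reputation as promised utility, in the spirit of [12], but repays it on two time scales.

Under tuning (I) set $\psi=g=0$. Under tuning (II) take $\psi$ and $g$ from the definition of curved reports. Fix $\varepsilon_0>0$ with $4\varepsilon_0<\min\{\rho,\ c(e^*),\ c(1)-c(e^*)\}$, and put

$$\beta=(1-r)^2,\qquad\kappa=\frac{1-\beta(1-1/\tau)}{\beta}\asymp\frac1\tau .$$

**Two-score protocol.** The reputation is a public pair $(a,b)$, initially $(0,0)$. All reports are disclosed.

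- *Normal mode*, when $|a|,|b|\le\varepsilon_0$. The worker is active. His target $\hat e$ solves $c(\hat e)=c(e^*)-a-b$. After the report $y$,
$$a\leftarrow(1-1/\tau)a+\kappa\,c'(\hat e)(y-\hat e),$$
$$b\leftarrow b-\lambda r\big[\psi(y)-g(\hat e)-g'(\hat e)(y-\hat e)\big].$$
- *Settlement mode*, otherwise. The worker is active with probability $(\rho+a+b)/p$, and his target is zero effort. The report is ignored, $a$ is multiplied by $1-1/\tau$, and $b$ is unchanged.
- At the end of every period, independently with probability $r$, the reputation is publicly reset to $(0,0)$.

**Theorem 3 (Two-Score Protocol).** *The protocol guarantees loss $C/\tau$ with tuning (I) for any reports, and with tuning (II) for curved reports.*

*Proof*: See Appendix C. ∎

The rates have a simple explanation. Repaying rewards over $\tau$ periods creates fluctuations that cost $1/\tau$. The delay also misprices effort by about $\Delta\tau$, because patience is unknown. With curved reports, the score $b$ penalizes departures from the target in either direction. This reduces the effort distortion to $\Delta\tau/\lambda$, at a further cost $\lambda^2r$. The tunings balance the terms of $1/\tau+(\Delta\tau/\lambda)^2+\lambda^2r$.

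## IV. Protocol Design with Withheld Reports

We now divide time into review blocks, as in [4], and disclose reports only at the end of a block, as in [5], [6]. A test of the average report would leave the worker free to postpone effort within a block. We therefore use a multiscale quadratic statistic, of the kind used in nonparametric goodness-of-fit testing [13]. A poor result raises the next block's effort target slightly, which costs welfare only to second order.

Let $K=\max\{2,\ 32(c(1)+1)/\rho\}$. Let the block length $T$ be the largest power of two with $2KrT\le1$, and put $\bar z=T^{1/4}$.

Let $P_j$ be the orthogonal projection of $\mathbb R^T$ that averages over each of $2^j$ equal consecutive intervals. Put $P_{-1}=0$ and $Q_j=P_j-P_{j-1}$. For a small constant $\varepsilon$, let $J$ be the largest integer with $2^{3J/4}\le\varepsilon\sqrt T$. Define

$$\Lambda=\sum_{j=0}^J2^{-3j/4}Q_j,$$

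and let $\Lambda_0$ be $\Lambda$ with its diagonal replaced by zeros. Fix a $C^\infty$ probability density supported in $[-1,1]$.

**Sealed-review protocol.** At the start of each block the administrator announces the worker's reputation. It is either a number $z\in[-\bar z,\bar z]$, initially $0$, or the suspension label $\bot$.

- With reputation $z$, the worker is active throughout the block and has target $e_z=e^*+z/\sqrt T$. He is told nothing until the block ends. The administrator then computes
$$N=\xi^{\mathsf T}\Lambda_0\,\xi,\qquad\xi_t=y_t-e_z,$$
and draws an independent $\nu$ from the fixed density. The next reputation is $N+\nu$ if $|N+\nu|\le\bar z$, and $\bot$ otherwise.
- With reputation $\bot$, the worker is isolated throughout the block. His next reputation is $0$ with probability $1/K$, and $\bot$ otherwise.

**Theorem 4 (Sealed-Review Protocol).** *For a suitable constant $\varepsilon$, this protocol guarantees loss $Cr$ for every $\Delta\le r$.*

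*Proof*: See Appendix D. ∎

The exponent $3/4$ in $\Lambda$ is chosen between $1/2$ and $1$. Because it exceeds $1/2$, the statistic has bounded variance. Because it is below $1$, the statistic restrains the rescheduling of effort at all scales together, for every admissible type.

## V. Illustrative Results

Let $V(e)=e$, $c(e)=e^2$ and $p=3/8$, so that $e^*=1/2$ and $\rho=1/8$. The requester judges the work on a fixed number $m$ of criteria. Each is approved independently with probability $\alpha+(1-2\alpha)e$, where $\alpha\in(0,1/2)$ is the error probability of [1]. The report is

$$y=\frac{\text{fraction approved}-\alpha}{1-2\alpha}.$$

For $m=1$ the reports are linear. For $m\ge2$ they are curved, since $\psi(y)=y^2$ gives $g''=2(1-1/m)$. Table 1 follows from Theorem 1.

Table 1. Order of the optimal welfare loss

| Uncertainty | Transparent, $m=1$ | Transparent, $m\ge2$ | Reports may be withheld |
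|---|---|---|---|
| $\Delta\le r^{3/2}$ | $r$ | $r$ | $r$ |
| $\Delta=r^{5/4}$ | $r^{5/6}$ | $r^{7/8}$ | $r$ |
| $\Delta$ a fixed positive fraction of $r$ | $r^{2/3}$ | $r^{3/4}$ | $r$ |

The last row applies even if the discount rate in every period is known to within one percent. In that row a second criterion improves the exponent. Further criteria affect only the constant, whereas withholding a single binary report improves the exponent again.

## VI. Conclusion

We determined the order of the optimal welfare loss of flat-rate reputation protocols when patience is private and varies over time. For linear and for curved reports, this gives the price of transparency up to constants. For all reports satisfying Assumption 2, Theorem 1 shows that $L_{\rm tr}/L_{\rm all}$ stays bounded as $r\to0$ exactly when $\Delta=O(r^{3/2})$.

The results concern continuous effort and truthful requesters. The proof of Theorem 2 uses discount factors that vary over time, and we do not claim that bound for a discount factor that is unknown but constant.

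## Appendix A: Shifted Strategies and Proof of Proposition 1

Fix a protocol and a strategy $\sigma$. Let $\mathcal F_t$ be the worker's information just before $y_t$ is drawn, including his seed, $A_t$ and $e_t$. Put $m_0=\frac12\min\{e^*,1-e^*\}$ and

$$G_t=\{A_t=1,\ |e_t-e^*|\le m_0\}.$$

By (1), $\mathbb P(G_t^c)\le C\,\mathbb E\ell_t$.

Let $I$ be a finite interval of periods. Let $h_t$ be $\mathcal F_t$-measurable, with $|h_t|\le m_0/2$, and zero unless $t\in I$ and $G_t$ occurs. The *shifted strategy* $\sigma^h$ computes messages and nominal efforts $e_t$ from its seed and observations exactly as $\sigma$ does, but exerts $e_t+h_t$. Relative to $\sigma$, the law of the seeds and reports has density

$$Z=\prod_{t\in I}\frac{\pi_{e_t+h_t}(y_t)}{\pi_{e_t}(y_t)}.$$

Hence, for any summable weights $D$, with expectations taken under $\sigma$,

$$U_D(\sigma^h)=\mathbb E\Big[Z\sum_tD_t\big(w_t-c(e_t+h_t)+c(e_t)\big)\Big]. \tag{3}$$

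Given the entire past, each factor of $Z$ has mean $1$ and second moment at most $1+Ch_t^2$. Below, $\pi'$ and $\pi''$ denote derivatives in $e$.

Now let $\sigma$ be a best response for $\delta_t\equiv\delta=1-r$. Let $I$ consist of $\lceil1/r\rceil$ periods starting at $s$, and take $h_t=\eta\mathbf 1_{G_t}$ on $I$. The derivative of (3) at $\eta=0$ vanishes, so

$$\sum_{t\in I}\delta^{t-s}\,\mathbb E\big[c'(e_t)\mathbf 1_{G_t}\big]=\mathbb E\Big[M\sum_{t\ge s}\delta^{t-s}w_t\Big],\qquad M=\sum_{t\in I}\mathbf 1_{G_t}\frac{\pi'_{e_t}(y_t)}{\pi_{e_t}(y_t)}.$$

Periods before $s$ drop out because $M$ is a sum of martingale differences. These differences are bounded, so $\mathbb EM^2\le C/r$.

Put $L_s=\sum_{t\ge s}\delta^{t-s}\mathbb E\ell_t$. The left side is at least $\mu/r-CL_s$. By Cauchy–Schwarz and (1), the right side is at most $C\sqrt{L_s}/r$. Thus $L_s\ge\mu$ for all $s$. Since

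$$\sum_{s\le H}L_s\le\frac1r\sum_{t\le H}\mathbb E\ell_t+\frac C{r^2},$$

the long-run loss is at least $\mu r$. ∎

## Appendix B: Proof of Theorem 2

If $\Delta\le r^{3/2}$, then $\tau=1/r$ and Proposition 1 applies. So assume $\Delta=\bar\Delta$. The *linear case* refers to linear reports with tuning (I), and the *general case* to arbitrary reports with tuning (II).

**Step 1: A family of types.** Divide time into windows $I_1,I_2,\dots$ of length $n=2\lceil\tau\rceil$. If $t$ has position $i\in\{0,\dots,n-1\}$ in its window, put $f_t=\frac\Delta8\min\{i,n-i\}$. Then $0\le f_t\le1$.

Let $\delta_0=1-r+\Delta/4$. For $\theta\in\{0,1\}^{\mathbb N}$ define

$$D^\theta_t=\delta_0^{\,t-1}(1+\theta_jf_t),\qquad t\in I_j.$$

Each ratio $D^\theta_{t+1}/D^\theta_t$ is within $\Delta/8$ of $\delta_0$. So these weights come from an admissible type with $1-r\le\delta_t\le1-r/2$.

Changing $\theta_j$ from $0$ to $1$ adds the vector $\phi_t=\delta_0^{\,t-1}f_t\mathbf 1_{\{t\in I_j\}}$ to the weights. By (2), $\delta_0^n\ge\mu$ and $\Delta n^{3/2}\asymp\lambda$. Consequently

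$$\lambda D_t^\theta\le C\|\phi\|\quad\text{and}\quad\phi_t^2\le C\|\phi\|^2/n\qquad(t\in I_j). \tag{4}$$

For each $\theta$, choose a best response $\sigma_\theta$ with long-run loss at most $L$.

**Step 2: The stake on a report.** Fix $\theta$ and write $D=D^\theta$ and $\sigma=\sigma_\theta$. Define

$$Y=\sum_tD_tw_t,\qquad v_t(y)=\mathbb E[Y\mid\mathcal F_t,\ y_t=y],\qquad\omega_t=\frac{\max_yv_t(y)-\min_yv_t(y)}{D_t}.$$

Apply (3) to one-period shifts on arbitrary $\mathcal F_t$-measurable subsets of $G_t$. Optimality gives

$$\sum_y\pi'_{e_t}(y)v_t(y)=D_tc'(e_t)\quad\text{almost surely on }G_t. \tag{5}$$

By transparency, $y_t$ is $\mathcal F_{t+1}$-measurable. The variables $v_t(y_t)-\mathbb E[Y\mid\mathcal F_t]$ are therefore orthogonal martingale increments. Each has second moment at least $\mu D_t^2\mathbb E\omega_t^2$, because $\pi$ is bounded away from zero. Payoffs before $s$ do not affect the increments from $s$ onward, so

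$$\sum_{t\ge s}D_t^2\,\mathbb E\omega_t^2\le C\,\mathbb E\Big(\sum_{t\ge s}D_tw_t\Big)^2\le C\Big(\sum_{t\ge s}D_t\Big)\sum_{t\ge s}D_t\mathbb E\ell_t .$$

Dividing by $D_s^2$ yields

$$\sum_{t\ge s}(1-r)^{2(t-s)}\mathbb E\omega_t^2\le\frac Cr\sum_{t\ge s}(1-r/2)^{t-s}\mathbb E\ell_t .$$

Both $\omega_t$ and $\ell_t$ are bounded uniformly in $t$. Averaging over $s$ gives

$$\limsup_{H\to\infty}\frac1H\sum_{t\le H}\mathbb E\omega_t^2\le CL/r. \tag{6}$$

**Step 3: Quiet windows.** Let $\varepsilon_1$ be a small constant. Call $I=I_j$ *quiet for $\theta$* if $\sum_{t\in I}\mathbb E\ell_t\le\varepsilon_1$ and, in the general case, also $\sum_{t\in I}\mathbb E\omega_t^2\le\varepsilon_1n\lambda^2$.

We claim that there are constants $\varepsilon_1,\mu_1>0$ such that, whenever $I$ is quiet, some shift $h$ satisfies

$$U_{D+\phi}(\sigma^h)\ge U_D(\sigma)+\mu_1\|\phi\|,\qquad\text{while}\qquad|U_\phi(\sigma)|\le\tfrac12\mu_1\|\phi\|. \tag{7}$$

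Let $E_t=G_t$ in the linear case and $E_t=G_t\cap\{\omega_t\le\lambda\}$ in the general case. For a small constant $\eta$, take

$$h_t=-\eta\,\mathbf 1_{E_t}\,\phi_t/\|\phi\|.$$

Then $\mathbb EZ^2\le\exp(C\eta^2)$, and so $\mathbb E(Z-1)^2\le C\eta^2$.

Let $Z_{<t}$ be the product of the factors of $Z$ before period $t$. By transparency it is $\mathcal F_t$-measurable. Telescoping $Z$ in (3) gives

$$U_D(\sigma^h)-U_D(\sigma)=\sum_{t\in I}\mathbb E\,Z_{<t}\Big[\sum_y(\pi_{e_t+h_t}-\pi_{e_t})(y)\,v_t(y)-D_t\big(c(e_t+h_t)-c(e_t)\big)\Big].$$

The first-order terms cancel by (5). Since $\sum_y\pi''_e(y)=0$, each bracket is at least $-CD_t(1+\omega_t)h_t^2$. In the linear case $\pi''=0$, and the term $\omega_t$ is absent. In both cases the bracket is at least $-C\lambda D_th_t^2$. By (4),

$$U_D(\sigma^h)\ge U_D(\sigma)-C\eta^2\|\phi\|. \tag{8}$$

Next consider $U_\phi$. By Cauchy–Schwarz and (1), both $|U_\phi(\sigma)|$ and $|\mathbb E[Z\sum_t\phi_tw_t]|$ are at most $C\sqrt{\varepsilon_1}\|\phi\|$. By (4) and Markov's inequality,

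$$\sum_t\phi_t^2\,\mathbb P(E_t^c)\le C\varepsilon_1\|\phi\|^2.$$

Moreover, $\mathbb E[Z\mathbf 1_{E_t}]\ge\mathbb P(E_t)-C\eta$, and $c(e_t)-c(e_t+h_t)\ge\mu|h_t|$. Therefore (3) gives

$$U_\phi(\sigma^h)\ge\big[\mu\eta(1-C\eta-C\varepsilon_1)-C\sqrt{\varepsilon_1}\big]\|\phi\|.$$

Add (8), choose $\eta$ small, and then choose $\varepsilon_1$ small. This proves (7).

**Step 4: Neighboring types are not both quiet.** Fix $j$. Choose $N_j\ge j$ so large that changing any coordinates of $\theta$ beyond $N_j$ changes the utility of every strategy by at most $\mu_1\|\phi\|/8$.

Suppose that $\theta_j=0$, that $\theta'_j=1$, and that $\theta$ and $\theta'$ agree in all other coordinates up to $N_j$. Suppose also that $I_j$ is quiet for both. The first part of (7), applied to $\theta$, gives

$$U_{D^{\theta'}}(\sigma_{\theta'})\ge U_{D^{\theta'}}(\sigma_\theta^h)\ge U_{D^\theta}(\sigma_\theta)+\tfrac78\mu_1\|\phi\|.$$

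The second part, applied to $\theta'$, gives

$$U_{D^{\theta'}}(\sigma_{\theta'})\le U_{D^\theta}(\sigma_{\theta'})+\tfrac58\mu_1\|\phi\|\le U_{D^\theta}(\sigma_\theta)+\tfrac58\mu_1\|\phi\|.$$

These inequalities contradict each other.

**Step 5: Averaging.** We finish with a hypercube argument in the style of Assouad [14]. Let $\mathcal C_j$ be the set of sequences that share their first $N_j$ coordinates with some sequence for which $I_j$ is quiet. This set depends on finitely many coordinates. By Step 4 it is disjoint from its image under flipping coordinate $j$. It therefore has probability at most $1/2$ under fair coin tossing.

Suppose that $L\le\varepsilon_2/\tau$. Then $nL\le4\varepsilon_2$, and in the general case the bound (6) is at most $C\varepsilon_2\lambda^2$. If $\varepsilon_2$ is a small enough constant, Markov's inequality shows that for every $\theta$ the quiet windows have lower density at least $3/4$. By Fatou's lemma,

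$$\frac34\le\mathbb E_\theta\liminf_{H}\frac1H\sum_{j\le H}\mathbf 1_{\mathcal C_j}(\theta)\le\frac12,$$

which is impossible. Hence $L>\varepsilon_2/\tau$. ∎

## Appendix C: Proof of Theorem 3

The report-dependent increments of $a$ and $b$ are at most $C/\tau$ and $C\lambda r$. Both are below $\varepsilon_0$ for small $r$. Thus $|a|,|b|\le2\varepsilon_0$ at all times, and the protocol is well defined.

Best responses exist. Messages are irrelevant and there are finitely many public histories of each length, so utility is continuous on the compact product space of pure strategies. Fix a type and a best response.

Let $\mathcal H_t$ be the worker's information at the start of period $t$. Put $x_t=e_t-\hat e_t$ in normal mode and $x_t=0$ in settlement mode.

**Step 1: The gain from missing the target.** Put $\beta_t=(1-r)\delta_t$, so that $\beta\le\beta_t\le\beta+\Delta$. Let $X_t$ and $B_t$ be the bounded solutions of

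$$X_t=1+\beta_t(1-1/\tau)X_{t+1},\qquad B_t=1+\beta_tB_{t+1}.$$

Then $X_t\le\tau$ and $r\beta_tB_{t+1}\ge1/4$. With $X=1/(\kappa\beta)$ we have

$$X_t-X=(1-1/\tau)\big[(\beta_t-\beta)X_{t+1}+\beta(X_{t+1}-X)\big].$$

It follows that $0\le X_t-X\le\Delta\tau^2$. By (2),

$$|\kappa\beta_tX_{t+1}-1|\le C\Delta\tau\le C\lambda/\sqrt\tau .$$

Define $\Phi_t=X_ta_t+B_tb_t$. Substituting the update rules gives

$$\mathbb E[w_t+\delta_t\Phi_{t+1}-\Phi_t\mid\mathcal H_t]=\mathbb E[\Gamma_t\mid\mathcal H_t],$$

where $\Gamma_t=-A_tc(e_t)$ in settlement mode, and in normal mode

$$\Gamma_t=c(\hat e_t)-c(e_t)+\kappa\beta_tX_{t+1}c'(\hat e_t)x_t-\lambda r\beta_tB_{t+1}\big[g(e_t)-g(\hat e_t)-g'(\hat e_t)x_t\big].$$

Following the target gives $\Gamma_t=0$. For any other effort, use $c''>0$ under tuning (I), and both $c''>0$ and $g''>0$ under tuning (II), to obtain

$$\Gamma_t\le\lambda\big(C|x_t|/\sqrt\tau-\mu x_t^2\big)\le\lambda\big(C/\tau-\mu x_t^2/2\big). \tag{9}$$

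**Step 2: Best responses stay near the target.** Let $R=R_s$ be the first period from $s$ onward that ends with a reset. Since $\Phi_{R+1}=0$,

$$\mathbb E\Big[\sum_{t=s}^RD_tw_t\,\Big|\,\mathcal H_s\Big]=D_s\Phi_s+\mathbb E\Big[\sum_{t=s}^RD_t\Gamma_t\,\Big|\,\mathcal H_s\Big].$$

The worker cannot affect $R$ or his optimal value after the reset. He could follow the target until $R$ and play optimally afterwards. So under a best response the last expectation is almost surely nonnegative. By (9),

$$\mathbb E\Big[\sum_{t=s}^RD_tx_t^2\,\Big|\,\mathcal H_s\Big]\le\frac{CD_s}{r\tau}.$$

We have $D_t/D_s\ge1/4$ during the first $\lceil1/r\rceil$ periods. The probability of no reset in $k$ consecutive stretches of this length is at most $\exp(-k)$. Apply the last bound at the start of each stretch and sum. For $Y_s=\sum_{t=s}^{R_s}x_t^2$ this gives

$$\mathbb E[Y_s\mid\mathcal H_s]\le M:=\frac C{r\tau},$$

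where we may take $M\ge1$. Since $x_t^2\le1$, we have $Y_s^2\le Y_s+2\sum_{t=s}^{R-1}x_t^2Y_{t+1}$. Hence $\mathbb E[Y_s^2\mid\mathcal H_s]\le3M^2$.

**Step 3: The scores stay small.** Call the periods between two resets an *epoch*, and condition on an epoch starting at $s$. Under tuning (I), $b\equiv0$. Under tuning (II), $b_R$ is the sum of a martingale term with variance at most $C(\lambda r)^2/r$ and a drift of absolute value at most $C\lambda rY_s$. Therefore

$$\mathbb E\,b_R^2\le C\lambda^2r+C\lambda^2/\tau^2\le C/\tau,$$

because $\lambda^2=1/(r\tau)$ and $r\tau^2\ge1$. The reset in period $t$ is independent of the past, so

$$\mathbb E\sum_{t=s}^Rb_t^2=\frac{\mathbb E\,b_R^2}{r}\le\frac C{r\tau}.$$

In expectation, at most $1+rH$ epochs start in the first $H$ periods. The long-run averages of $\mathbb Ex_t^2$ and $\mathbb Eb_t^2$ are thus at most $C/\tau$. For the other score, convexity of the square gives

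$$\mathbb Ea_{t+1}^2\le(1-1/\tau)\,\mathbb Ea_t^2+\frac C\tau\,\mathbb Ex_t^2+\frac C{\tau^2}.$$

So the long-run average of $\mathbb Ea_t^2$ is also at most $C/\tau$.

Finally, $\ell_t\le C(a_t^2+b_t^2+x_t^2)$. In normal mode this follows from (1) and $|\hat e_t-e^*|\le C|a_t+b_t|$. In settlement mode it follows from $a_t^2+b_t^2>\varepsilon_0^2$. ∎

## Appendix D: Proof of Theorem 4

We use the Hanson–Wright inequality [15] in the following form. If $\zeta$ has independent, centered, uniformly bounded coordinates, then for every matrix $A$ and every $x>0$,

$$\mathbb P\big(|\zeta^{\mathsf T}A\zeta-\mathbb E\,\zeta^{\mathsf T}A\zeta|>x\big)\le2\exp\Big(-\mu\min\Big\{\frac{x^2}{\|A\|_F^2},\frac x{\|A\|}\Big\}\Big).$$

Until $\varepsilon\le1$ is fixed in Step 5, the constants $C$ and $\mu$ do not depend on it. We take $T$ large in terms of $\varepsilon$.

**Step 1: Matrix bounds.** The $Q_j$ are mutually orthogonal projections. Each has constant diagonal, and $Q_j$ has rank at most $2^j$. Hence $\|\Lambda\|\le1$ and $\|\Lambda_0\|_F\le\|\Lambda\|_F\le C$. Every row of $\Lambda$ or $\Lambda_0$ has norm at most $C/\sqrt T$. Also

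$$\Lambda_0=\Lambda-\chi I,\qquad0\le\chi\le C2^{J/4}/T\le CT^{-5/6}.$$

Write $P=P_J$ and $M=2^{3J/4}\in[\varepsilon\sqrt T/2,\ \varepsilon\sqrt T]$. Define

$$G=\sum_{j=0}^J2^{3j/4}Q_j+M(I-P)=I+\sum_{j=1}^J\big(2^{3j/4}-2^{3(j-1)/4}\big)(I-P_{j-1}). \tag{10}$$

Then $\Lambda G=P$ and $\|G\|=M$.

Fix a type and a block. Let $d_1=1,d_2,\dots,d_T$ be the worker's weights relative to the first period of the block, and let $\bar d$ be their average. In this appendix, $\beta$ denotes the relative weight of the first period of the next block. All these numbers lie in $[1-\frac1{2K},1]$, and $|d_{t+1}-d_t|\le1/T$.

It follows that $\|(I-P_j)d\|\le2^{-j}\sqrt T$ and $\|Q_jd\|\le2^{1-j}\sqrt T$. Summing over $j$ gives

$$\|Gd\|\le C\sqrt T. \tag{11}$$

**Step 2: The worker's dynamic program.** The worker learns nothing during a block, so he effectively chooses a vector $e\in[0,1]^T$ at its start. Given this vector, the reports are independent.

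Let $\Phi_k$ be minus his optimal continuation utility at the start of block $k$, in relative weights and divided by $\sqrt T$. It is a function of his reputation. Given a function $\Phi$ for the next block, put

$$\Gamma=\Phi(\bot)-\Phi(0),\qquad W(x)=\mathbb E\,\Phi(x+\nu)-\Phi(0),$$

where $\Phi(x)$ means $\Phi(\bot)$ for $|x|>\bar z$. The Bellman operator maps $\Phi$ to

$$\tilde\Phi(z)=\beta\Phi(0)+\min_eF(z,e),\qquad\tilde\Phi(\bot)=\beta\Phi(0)+\rho\bar d\sqrt T+\beta(1-1/K)\Gamma,$$

where

$$F(z,e)=\frac1{\sqrt T}\sum_td_t\big(c(e_t)-c(e^*)\big)+\beta\,\mathbb E\,W(N).$$

Put $\gamma=c'(e^*)>0$. Call $\Phi$ *regular* if its difference quotients on $[-\bar z,\bar z]$ lie in $[\gamma/4,2\gamma]$ and

$$\rho K\sqrt T/8\le\Gamma\le2\rho K\sqrt T.$$

In Steps 3–6 we assume that $\Phi$ is regular. Then $W$ is smooth, and $|W|,|W'|,|W''|\le C\sqrt T$ everywhere. On $|x|\le\bar z-1$ we have $W'\in[\gamma/4,2\gamma]$ and $|W''|\le C$.

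Fix $z$, and put $h_t=e_t-e_z$, $\zeta_t=y_t-e_t$ and $q=h^{\mathsf T}\Lambda h$. Note that $|h_t|\le1$. We have

$$N=q-\chi\|h\|^2+2h^{\mathsf T}\Lambda_0\zeta+\zeta^{\mathsf T}\Lambda_0\zeta. \tag{12}$$

The last two terms have mean zero. By Step 1,

$$\chi\|h\|^2\le CT^{1/6},\qquad\|\Lambda_0h\|^2\le C(1+q),\qquad\operatorname{Var}N\le C(1+q).$$

**Step 3: Every minimizer has $q\le C$.** Let $F_0(h)$ be $F(z,e)$ with $c(e^*)$ replaced by $c(e_z)$. This changes $F$ by a term that does not depend on $e$.

At $h=0$, Chebyshev's inequality gives $\mathbb P(|N|>\bar z-1)\le C/\sqrt T$. Since

$$W(x)\le2\gamma(|x|+1)+C\sqrt T\,\mathbf 1_{\{|x|>\bar z-1\}},$$

we obtain $F_0(0)\le C$.

If $q\ge4\bar z$, Chebyshev's inequality gives $\mathbb P(N>\bar z+1)\ge1/2$. By the choice of $K$,

$$F_0(h)\ge-c(1)\sqrt T+\Gamma/4-2\gamma\bar z\ge\sqrt T-2\gamma\bar z.$$

So such an $h$ is not a minimizer.

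Now let $q<4\bar z$. For all real $x$,

$$\Phi(x)-\Phi(0)\ge\min\{2\gamma x,\ \gamma x/4,\ \gamma\bar z/4\}.$$

The right side is $2\gamma$-Lipschitz and is at least $\gamma q/16$ at $x=q$. By (12),

$$\mathbb EW(N)\ge\gamma q/16-C\chi\|h\|^2-C\sqrt{1+q}.$$

By (11), and because $2^J\ge\sqrt T$ for large $T$,

$$|\langle d,h\rangle|\le|\langle Gd,\Lambda h\rangle|+\|(I-P)d\|\,\|h\|\le C\sqrt T\sqrt{1+q}.$$

Strong convexity of $c$ now shows that the cost term of $F_0$ is at least $\mu\|h\|^2/\sqrt T-C\sqrt{1+q}$. Since $\chi=o(T^{-1/2})$,

$$F_0(h)\ge\gamma q/32-C\sqrt{1+q}.$$

Comparison with $h=0$ shows that every minimizer has $q\le C$, and that $|\min F_0|\le C$.

**Step 4: The gradient at a minimizer.** At a minimizer, $\|\Lambda_0h\|\le C$ and $|\mathbb EN|\le CT^{1/6}$. Apply Hoeffding's inequality to the linear noise term of (12), and Hanson–Wright to the quadratic one. This gives

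$$\mathbb P(|N|>\bar z/2)\le C\exp(-\mu T^{1/4}). \tag{13}$$

In particular, $\mathbb EW'(N)\in[\gamma/8,3\gamma]$ and $\mathbb E[W'(N)^2]\le C$.

Put $v=\Lambda_0\xi$. The row bounds give $|v_t|\le C$ and $\mathbb Ev_t^2\le(\Lambda_0h)_t^2+C/T$. As $\Lambda_0$ has zero diagonal, replacing $y_t$ by $y$ changes $N$ by exactly $2v_t(y-y_t)$.

Assumption 2 implies $\sum_y\pi'_e(y)=0$ and $\sum_yy\,\pi'_e(y)=1$. Taylor's theorem therefore gives

$$\frac{\partial}{\partial e_t}\mathbb EW(N)=\mathbb E\sum_y\pi'_{e_t}(y)\,W\big(N+2v_t(y-y_t)\big)=2\,\mathbb E[W'(N)v_t]+R_t. \tag{14}$$

By (13) and the bounds on $W''$, the remainder satisfies $|R_t|\le C\big((\Lambda_0h)_t^2+1/T\big)$. Since $\Lambda h=\Lambda Ph$, we also have $\|\Lambda_0h\|_\infty\le C\|Ph\|/\sqrt T+\chi$. Together with $\|\Lambda_0h\|\le C$, this yields

$$\|R\|_1\le C,\qquad\|R\|\le C(1+\|Ph\|)/\sqrt T. \tag{15}$$

**Step 5: Every minimizer has $\|h\|\le C$.** If $e_t=1$, then $h_t$ is positive and is the largest coordinate of $h$. The second formula in (10) then gives $(Gh)_t\ge0$. Similarly, $(Gh)_t\le0$ if $e_t=0$. So $-Gh$ is a feasible direction, and

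$$\langle\nabla F_0(h),Gh\rangle\le0 .$$

We bound the two parts of this inner product from below.

For the cost part, write $d_tc'(e_t)=d_tc'(e_z)+s_th_t$ with $s_t\in[\mu,C]$. Use (11), the identity $Gh=Mh-(MI-G)Ph$, and $\|MI-G\|\le M$. This gives

$$\frac1{\sqrt T}\sum_td_tc'(e_t)(Gh)_t\ge\mu\varepsilon\|h\|^2-C\varepsilon\|h\|\,\|Ph\|-C\|h\|.$$

By (14), the continuation part equals

$$2\beta\,\mathbb E\big[W'(N)\langle h+\zeta,\Lambda_0Gh\rangle\big]+\beta\langle R,Gh\rangle.$$

Here $\Lambda_0Gh=Ph-\chi Gh$ and $\chi M\le CT^{-1/3}$. Thus

$$\langle h,\Lambda_0Gh\rangle\ge\|Ph\|^2-CT^{-1/3}\|h\|^2,\qquad\mathbb E\langle\zeta,\Lambda_0Gh\rangle^2\le C\|h\|^2.$$

By the moment bounds on $W'(N)$, Cauchy–Schwarz and (15), the continuation part is at least

$$\mu\|Ph\|^2-CT^{-1/3}\|h\|^2-C\varepsilon\|h\|\,\|Ph\|-C\|h\|.$$

Add the two parts. The cross terms are at most $\mu\|Ph\|^2+C\varepsilon^2\|h\|^2$ in absolute value, so

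$$\big(\mu\varepsilon-C\varepsilon^2-CT^{-1/3}\big)\|h\|^2\le C\|h\|.$$

Fix $\varepsilon$ so that $C\varepsilon\le\mu/2$, and from now on allow constants to depend on it. For large $T$ we conclude that $\|h\|\le C$.

**Step 6: The Bellman operator preserves regularity.** The function $F$ is continuously differentiable on a compact set, so $\tilde\Phi$ is Lipschitz on $[-\bar z,\bar z]$. At any interior point of differentiability, and for any minimizer $e$,

$$\tilde\Phi'(z)=\partial_zF(z,e)=-\frac{2\beta}{\sqrt T}\sum_t\mathbb E[W'(N)v_t].$$

If $0<e_t<1$, the first-order condition and (14) give

$$-2\beta\,\mathbb E[W'(N)v_t]=d_tc'(e_t)/\sqrt T+\beta R_t.$$

By Step 5, at most $C$ indices have $e_t\in\{0,1\}$, and each of them has $|\mathbb E[W'(N)v_t]|\le C$. Using (15), $\|h\|\le C$ and $|e_z-e^*|\le T^{-1/4}$, we obtain

$$\tilde\Phi'(z)=\frac1T\sum_td_tc'(e_t)+O(T^{-1/2})=\gamma\bar d+O(T^{-1/4})\in[\gamma/4,2\gamma].$$

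Step 3 with $z=0$ gives

$$\tilde\Phi(\bot)-\tilde\Phi(0)=\rho\bar d\sqrt T+\beta(1-1/K)\Gamma+O(1).$$

We have $\frac12\le\bar d\le1$ and $1-\frac3{2K}\le\beta(1-\frac1K)\le1-\frac1K$. The difference therefore lies between

$$\frac{\rho K\sqrt T}8+\frac{5\rho\sqrt T}{16}-C\qquad\text{and}\qquad2\rho K\sqrt T-\rho\sqrt T+C.$$

Hence $\tilde\Phi$ is regular for large $T$.

**Step 7: Welfare.** Since $\sup_t\delta_t<1$, the Bellman operator is a contraction on bounded sequences $(\Phi_k)_{k\ge1}$. The bounded sequences of regular functions form a nonempty closed set, which is invariant by Step 6. So every true value function $\Phi_k$ is regular.

A measurable selection of minimizers gives a best response. Conversely, every best response almost surely chooses a minimizer in every active block.

By (1) and Step 5, an active block with reputation $z$ has total loss at most $C(z^2+\|h\|^2)\le C(1+z^2)$. By (12), $\mathbb E(N+\nu)^2\le C$ whatever the current reputation. Hence the expected loss from active play is at most $C$ per block.

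By (13), a suspension begins after any given block with probability at most $C\exp(-\mu T^{1/4})$. Each suspension has expected loss $KTS(e^*)$. So suspensions also contribute at most $C$ per block. The long-run loss is therefore at most $C/T\le Cr$. ∎
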